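# Topological Minimax Theorems: Separate Semi-continuity and Fragmentability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a minimax theorem that contains König's theorem (1992) and its extension by Tuy (2012). It shows that, under König's connectedness conditions and with a compact minimizing set, joint lower semi-continuity can be replaced by separate lower semi-continuity in three new situations: the function is semialgebraic, or definable in an o-minimal structure; the maximizing set is rim-finite; or the minimizing set is the weak* compact dual ball of an Asplund space and the function is uniformly equicontinuous in the minimizing variable. The last property characterizes Asplund spaces. We also show that a connected manifold, a connected compact polyhedron or a convex subset of a locally convex space can replace the real line in Tuy's theorem if and only if its dimension is at most one.

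2020 Mathematics Subject Classification. 49J35, 54D05, 46B22, 03C64.

Key words. Topological minimax theorems, König's theorem, separate semi-continuity, definable functions, Asplund spaces.

## 1. Introduction

Let $C,D$ be nonempty Hausdorff spaces and $F:C\times D\to\mathbb R$ a function. Put
$$\gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y),\qquad \eta:=\sup_{y\in D}\inf_{x\in C}F(x,y).$$
One always has $\eta\le\gamma$. A topological minimax theorem derives the equality
$$\gamma=\eta \tag{1}$$
from connectedness of level sets, in place of the convexity used in Sion's theorem [13].

The first such results are due to Wu [16] and Tuy [14], who joined points of $D$ by special paths. König [6], [7] needed only ordinary connectedness. His theorem applies when $C$ is compact and $F$ is either lsc (lower semi-continuous) in $x$ and usc (upper semi-continuous) in $y$, or lsc jointly in $(x,y)$. Abstract and unified forms of these results were later given by Kindler [5], Simons [12], Horvath [4], and Greco and Horvath [2]. Ricceri [11] treated a real variable $y$.

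The path theorem of [14] requires lower semi-continuity only in each variable separately, and it is natural to ask whether the same is true of König's theorem. Tuy [15, Theorem 5.7] showed that it is when $D\subset\mathbb R$, and asked whether this restriction can be removed.

Our main result, Theorem 3.1, replaces both the restriction $D\subset\mathbb R$ and joint lower semi-continuity by one weaker condition. Under König's connectedness assumptions, with $C$ compact and $F$ separately lsc, it gives (1) in each of the following cases. As far as we know, none of them was available before.

1. $D$ is rim-finite (Corollary 3.4).
2. $F$ is piecewise jointly lsc in the sense of Theorem 4.1, or $F$ is definable in an o-minimal structure, in any dimensions (Theorem 4.2).
3. $C$ is a weak* compact convex set with nonempty norm interior in the dual of an Asplund space, and the functions $F(\cdot,y)$ are uniformly equicontinuous in norm (Theorem 5.1). Here $D$ is arbitrary.

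Some additional hypothesis is unavoidable, and the first and third results have converses. Among connected manifolds, connected compact polyhedra and convex subsets of locally convex spaces, separate lower semi-continuity always suffices exactly when $\dim D\le1$ (Theorem 6.3). The third result holds on the dual ball of a Banach space exactly when the space is Asplund (Corollary 6.5).

Section 2 recalls the theorems of König and Tuy, and Section 3 proves the general theorem. Sections 4 and 5 apply it to definable functions and to dual Banach spaces. The converses are in Section 6.

## 2. The theorems of König and Tuy

For $\beta\in\mathbb R$, $H\subset D$ and $K\subset C$ define
$$C_\beta(H):=\{x\in C\mid F(x,y)\le\beta\ \ \forall y\in H\},\qquad D_\beta^K:=\{y\in D\mid F(x,y)>\beta\ \ \forall x\in K\}.$$
We write $C_\beta(y)$ for $C_\beta(\{y\})$. The empty set counts as connected. König's conditions at level $\beta$ are:

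(H) $C_\beta(H)$ is connected for every nonempty finite set $H\subset D$;

(K) $D_\beta^K$ is connected for every set $K\subset C$.

Taking $K=\emptyset$ in (K) shows that $D$ is connected. We call $F$ *König-connected* if (H) and (K) hold at every level in a nonempty set $\Lambda\subset(\eta,+\infty)$ with $\inf\Lambda=\eta$.

**Theorem 2.1.** (König [6], [7]; Tuy [15, Theorem 5.7]) *Let* (H) *and* (K) *hold at all levels in an interval $(\eta,\alpha^*)$, $\alpha^*>\eta$. Then* (1) *holds in each of the following cases:*

(A) *$F$ is lsc in $x$ and usc in $y$, and $C_{\alpha^*}(M)$ is compact for some finite $M\subset D$;*

(B) *$C$ is compact and $F$ is jointly lsc;*

(C) *$C$ is compact, $D$ is a closed subset of $\mathbb R$, and $F$ is separately lsc.*

The earlier theorem in [14] allows a general $D$ in case (C), but it uses the following strengthening of (K):

(T) any two points of $D$ are joined by a continuous path $u:[0,1]\to D$ such that $C_\beta(u(t))\subset C_\beta(u(\theta))\cup C_\beta(u(\theta'))$ whenever $\theta\le t\le\theta'$.

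## 3. A general minimax theorem

The space $D$ is *rim-finite at* $z$ if every neighborhood of $z$ contains a closed neighborhood of $z$ with finite boundary. It is *rim-finite* if this holds at every point. Subsets of $\mathbb R$, locally finite graphs, dendrites and the Sierpiński gasket are rim-finite.

We call a point $z\in D$ *regular* if it satisfies one of the following conditions:

(R1) every function $F(x,\cdot)$ is usc at $z$;

(R2) every function $F(x,\cdot)$ is lsc at $z$, and $D$ is rim-finite at $z$.

We say that $F$ has *property* (P) at level $\beta$ if there exist $\alpha\in(\eta,\beta)$ and a nonempty family $\mathcal T$ of continuous maps $C\to C$ satisfying the next two conditions.

(P1) $T(C_\alpha(y))\subset C_\beta(y)$ for all $T\in\mathcal T$ and $y\in D$.

(P2) Every nonempty compact set $A\subset C$ has a nonempty relatively open subset $O$ with the following property. If a net $(x_i,y_i)$ in $O\times D$ converges to $(x,z)\in O\times D$, where $z$ is not regular, and if $F(Tx_i,y_i)\le\beta$ for all $i$ and all $T\in\mathcal T$, then $F(Tx,z)\le\beta$ for at least one $T\in\mathcal T$.

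The simplest choice is $\mathcal T=\{\mathrm{id}\}$. Then (P1) is automatic, and (P2) holds as soon as $F$ is jointly lsc over one open piece of each compact set. Larger families will be used in Section 5.

**Theorem 3.1.** *Let $F$ be lsc in $x$ and König-connected. The equality* (1) *holds if, for each $\beta\in\Lambda$, one of the following conditions is satisfied:*

(i) *$F$ is usc in $y$, and $C_\beta(M)$ is compact for some finite $M\subset D$;*

(ii) *every set $C_\beta(y)$ is compact, and $F$ has property* (P) *at level $\beta$.*

The proof rests on two lemmas, for which we fix some notation. Let $\beta\in\Lambda$. In case (ii) take $\alpha$ and $\mathcal T$ from (P), and in case (i) take any $\alpha\in(\eta,\beta)$. Let $H\subset D$ be a finite set, possibly empty, such that
$$C_\alpha(H\cup\{y\})\ne\emptyset\qquad\forall y\in D. \tag{2}$$
Put
$$Q(y):=C_\beta(H\cup\{y\}),\qquad S(a,b):=\{y\in D\mid Q(y)\subset Q(a)\cup Q(b)\},\qquad S(a):=S(a,a).$$
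Each $Q(y)$ is nonempty, closed and connected, and in case (ii) it is compact. The set $S(a,b)$ contains $a$ and $b$. It is connected, because it equals $D_\beta^K$ for $K=C_\beta(H)\setminus(Q(a)\cup Q(b))$.

The classical argument of [14] and [6] shows that $S(a)$ and $S(b)$ disconnect $S(a,b)$ whenever $Q(a)\cap Q(b)=\emptyset$. We keep this scheme, but first replace $a$ and $b$ by suitable points of $S(a)$ and $S(b)$.

**Lemma 3.2.** *Let $a\in D$ and $z\in\overline{S(a)}$. Suppose that $z$ satisfies* (R1)*, or that $z$ satisfies* (R2) *and $Q(a)$ is compact. Then $Q(z)\cap Q(a)\ne\emptyset$.*

*Proof.* I. Case (R1). This is the usual argument. By (2) there is $x\in C_\alpha(H\cup\{z\})$. Since $F(x,z)<\beta$, upper semi-continuity gives $y\in S(a)$ with $F(x,y)<\beta$. Then $x\in Q(z)\cap Q(y)\subset Q(z)\cap Q(a)$.

II. Case (R2). Suppose that $Q(z)\cap Q(a)=\emptyset$, that is,
$$F(x,z)>\beta\qquad\forall x\in Q(a). \tag{3}$$
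Let $\mathcal L$ be a maximal chain in the family $\{Q(y)\mid y\in S(a)\}$, ordered by inclusion. By compactness its members have a common point $x_0$. By (3) and (R2), $z$ has a closed neighborhood $V$ with finite boundary on which $F(x_0,\cdot)>\beta$. Put $N:=\partial V\cap S(a)$.

If $p\in N$, then $x_0\notin Q(p)$, so $Q(p)\notin\mathcal L$. By maximality, $Q(p)$ cannot be contained in every member of $\mathcal L$. As $N$ is finite and $\mathcal L$ is a chain, there are $u\in S(a)$ with $Q(u)\in\mathcal L$ and points
$$x_p\in Q(p)\setminus Q(u)\qquad(p\in N).$$
We have $u\notin V$, because $x_0\in Q(u)$. Each $x_p$ lies in $Q(a)$. Hence (3) and lower semi-continuity at $z$ give a point $w\in V\cap S(a)$ with $F(x_p,w)>\beta$ for all $p\in N$.

The connected set $S(u,w)$ is contained in $S(a)$ and meets both $V$ and its complement. It therefore contains some $p\in N$. Then $x_p\in Q(p)\subset Q(u)\cup Q(w)$, contrary to the choice of $x_p$ and $w$. ■

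The next proof removes a small open piece from a minimal compact set. This device goes back to the work of Namioka and Asplund [9] on fixed points.

**Lemma 3.3.** *In case* (ii)*, for every $a\in D$ there is $a'\in S(a)$ such that $Q(z)\cap Q(a)\neq\emptyset$ for every non-regular point $z\in\overline{S(a')}$.*

*Proof.* Define
$$Q^-(y):=\{x\in Q(y)\mid Tx\in Q(y)\ \ \forall T\in\mathcal T\}.$$
This set is compact. By (P1) it contains the set in (2), so it is nonempty. Moreover, $Q(y)\subset Q(y')$ implies $Q^-(y)\subset Q^-(y')$.

Consider the closed subsets of $Q(a)$ that meet $Q^-(y)$ for every $y\in S(a)$. The set $Q(a)$ is one of them, and by compactness so is the intersection of any chain of them. Zorn's lemma gives a minimal such set $A$. Choose $O\subset A$ according to (P2). By minimality, $A\setminus O$ misses $Q^-(a')$ for some $a'\in S(a)$. Thus the compact set $A':=A\cap Q^-(a')$ lies in $O$.

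Let $z$ be a non-regular point which is the limit of a net $(y_i)$ in $S(a')$. Since $S(a')\subset S(a)$, we can choose
$$x_i\in A\cap Q^-(y_i)\subset A'.$$
Passing to a subnet, we may assume $x_i\to x\in A'\subset O$. We have $F(Tx_i,y_i)\le\beta$ for all $i$ and all $T\in\mathcal T$. So (P2) yields $T\in\mathcal T$ with $F(Tx,z)\le\beta$. Since $x\in Q^-(a')$, also $Tx\in Q(a')\subset Q(a)\subset C_\beta(H)$. Therefore $Tx\in Q(z)\cap Q(a)$. ■

*Proof of Theorem 3.1.* We show by induction on $n$ that $C_\beta(H')\ne\emptyset$ for all $\beta>\eta$ and all sets $H'\subset D$ with at most $n$ elements. For $n=1$ this follows from the definition of $\eta$.

Suppose that the assertion holds for $n$ and fails for $n+1$. Then $C_\beta(H\cup\{a,b\})=\emptyset$ for some $\beta>\eta$, some $a,b\in D$ and some $H$ with $n-1$ elements. After decreasing $\beta$ we may assume $\beta\in\Lambda$. The induction hypothesis gives (2), so the notation above applies, and $Q(a)\cap Q(b)=\emptyset$.

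In case (i) put $a'=a$ and $b'=b$. In case (ii) choose $a'\in S(a)$ and $b'\in S(b)$ by Lemma 3.3. The sets $Q(a')$ and $Q(b')$ are closed and disjoint, and each $Q(y)$ is connected. Hence
$$S(a',b')=S(a')\cup S(b').$$
By the two lemmas, $Q(z)$ meets $Q(a)$ for every $z\in\overline{S(a')}$. On the other hand, $Q(z)\subset Q(b)$ for $z\in S(b')$. Consequently $\overline{S(a')}\cap S(b')=\emptyset$, and symmetrically $S(a')\cap\overline{S(b')}=\emptyset$. This contradicts the connectedness of $S(a',b')$ and completes the induction.

For $\beta\in\Lambda$ the closed sets $C_\beta(y)$ thus have the finite intersection property, and one of their finite intersections is compact. They therefore have a common point, so $\gamma\le\beta$. Since $\inf\Lambda=\eta$, we obtain (1). ■

**Corollary 3.4.** *Let $C$ be compact and $D$ rim-finite. If $F$ is separately lsc and König-connected, then* (1) *holds.*

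*Proof.* Every point of $D$ is regular, so (P) holds with $\mathcal T=\{\mathrm{id}\}$. ■

**Remark 3.5.** Theorem 3.1 contains all of Theorem 2.1. Case (A) falls under (i). Case (B) falls under (ii), with $\mathcal T=\{\mathrm{id}\}$ and $O=A$. Case (C) is part of Corollary 3.4. Applying Theorem 3.1 to $-F$, with the variables interchanged, extends [15, Theorem 5.8] in the same way.

## 4. Piecewise semi-continuous and definable functions

**Theorem 4.1.** *Let $C$ be compact, and let $F$ be lsc in $x$ and König-connected. Suppose that every nonempty closed set $A\subset C$ has a nonempty relatively open subset $O$ such that the restriction of $F$ to $O\times D$ is jointly lsc. Then* (1) *holds.*

*The last hypothesis is satisfied if $C$ is a countable union of closed sets $X_j$ such that the restriction of $F$ to each $X_j\times D$ is jointly lsc.*

*Proof.* Apply Theorem 3.1 with $\mathcal T=\{\mathrm{id}\}$. For the second statement, Baire's theorem shows that some $A\cap X_j$ has nonempty interior in $A$. ■

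For definable functions a decomposition of this kind exists automatically. Here *definable* refers to a fixed o-minimal structure on the real field [1]. Examples are the semialgebraic functions, and the functions obtained from them by composition with exponentials and logarithms.

We use Hardt's triviality theorem in the following form ([3]; see [1, Chapter 9] for the o-minimal case). If $R\subset\mathbb R^m\times\mathbb R^n$ is definable, there are a finite partition of $\mathbb R^m$ into definable sets $X_j$, definable sets $N_j'\subset N_j$, and homeomorphisms
$$X_j\times\mathbb R^n\to X_j\times N_j,\qquad (x,y)\mapsto(x,\lambda_j(x,y)),$$
which carry $R\cap(X_j\times\mathbb R^n)$ onto $X_j\times N_j'$.

**Theorem 4.2.** *Let $C\subset\mathbb R^m$, $D\subset\mathbb R^n$ and $F$ be definable, with $C$ compact. Let $F$ be lsc in $x$ and König-connected. Suppose that at each $z\in D$ the functions $F(x,\cdot)$ are either all lsc or all usc. Then* (1) *holds.*

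*In particular, for definable functions the restriction $D\subset\mathbb R$ can be removed from case* (C) *of Theorem 2.1.*

*Proof.* Fix $\beta\in\Lambda$. We verify (P2) for $\mathcal T=\{\mathrm{id}\}$. Apply Hardt's theorem to
$$R:=\{(x,y)\in C\times D\mid F(x,y)\le\beta\}.$$
By cell decomposition [1, Chapter 3], each $X_j$ is a finite union of locally closed sets, hence a countable union of closed sets. By Baire's theorem, every nonempty compact $A\subset C$ has a nonempty relatively open subset $O$ contained in a single $X_j$.

Let $(x_i,y_i)\in R\cap(O\times D)$ converge to $(x,z)\in O\times D$, where $z$ is not regular. Then $\lambda_j(x_i,y_i)\in N_j'$, so $\lambda_j(x,z)$ lies in the closure of $N_j'$ in $N_j$. The homeomorphism $\lambda_j(x,\cdot):\mathbb R^n\to N_j$ carries $R_x:=\{y\in D\mid F(x,y)\le\beta\}$ onto $N_j'$. Hence $z\in\overline{R_x}$. Since $z$ does not satisfy (R1), the function $F(x,\cdot)$ is lsc at $z$. Thus $F(x,z)\le\beta$. ■

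**Example 4.3.** The hypotheses of Theorem 4.2 imply none of (A), (B), (C) and (T). Let
$$C=[0,1]^2,\qquad D=\big([0,2]\times(0,1]\big)\cup\{(0,0)\}.$$
Put $F(x,y)=0$ if $x=(0,0)$, or if $y=(0,0)$, or if $y_1\le1$, $0<y_2<1$ and $x_2=x_1y_2$. Put $F(x,y)=1$ otherwise. This function is semialgebraic, and $\eta=0$.

Let $0<\beta<1$. Each set $C_\beta(y)$ is closed and convex, being $C$, a segment or the origin. For $x\ne(0,0)$, the zero set of $F(x,\cdot)$ consists of the origin and at most one segment $[0,1]\times\{t\}$. It follows that $F$ is separately lsc and satisfies (H) and (K).

However, $F$ is not usc in $y$, and it is not jointly lsc at $((1,1),(0,1))$. Finally, a path from $(0,0)$ to $(2,1)$ passes through two points whose sets $C_\beta(y)$ are different segments, while $C_\beta((2,1))=\{(0,0)\}$. So (T) fails.

## 5. Minimax theorems in dual Banach spaces

Let $E$ be a real Banach space and $B$ the closed unit ball of $E^*$. Subsets of $E^*$ carry the weak* topology, while distances and diameters refer to the norm.

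A compact set $C\subset E^*$ is *fragmented* if each of its nonempty compact subsets has nonempty relatively open subsets of arbitrarily small diameter. By a theorem of Namioka and Phelps [10] (see also [8]), $E$ is an Asplund space if and only if $B$ is fragmented. In that case every weak* compact subset of $E^*$ is fragmented. Reflexive spaces and spaces with separable dual are Asplund. Also, every weakly compact subset of a Banach space, regarded as a subset of the bidual, is fragmented [8].

**Theorem 5.1.** *Let $C\subset E^*$ be weak\* compact, convex and fragmented, and let $D$ be any Hausdorff space. Let $F$ be separately lsc and König-connected. Then* (1) *holds provided at least two of the following conditions are satisfied:*

(a) *$C$ has nonempty norm interior;*

(b) *$|F(x,y)-F(x',y)|\le\omega(\|x-x'\|)$ for all $x,x',y$, where $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$;*

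(c) *$F$ is bounded above, and convex in $x$.*

*Proof.* Fix $\beta\in\Lambda$ and $\alpha\in(\eta,\beta)$. We verify (P) for the family
$$\mathcal T=\{T_c\mid c\in C\},\qquad T_cx:=(1-t)x+tc,$$
with a small fixed $t\in(0,1)$.

Let $F(x,y)\le\alpha$. Under (b) we have $F(T_cx,y)\le\alpha+\omega(t\operatorname{diam}C)$. Under (c) we have $F(T_cx,y)\le(1-t)\alpha+t\sup F$. One of these conditions holds, so we can fix $t$ such that (P1) is satisfied.

Now let $A\subset C$ be nonempty and compact.

I. Condition (a) holds. Choose $c_0$ and $r>0$ with $c_0+rB\subset C$. Take a nonempty relatively open set $O\subset A$ of diameter at most $tr$, and let $(x_i,y_i)\to(x,z)$ be as in (P2). The points
$$c_i:=c_0+\frac{1-t}{t}(x-x_i)$$
belong to $C$, and $T_{c_i}x_i=T_{c_0}x$. Therefore $F(T_{c_0}x,y_i)\le\beta$ for all $i$. Lower semi-continuity in $y$ gives $F(T_{c_0}x,z)\le\beta$.

II. Conditions (b) and (c) hold. Choose $\varepsilon>0$ with $\omega(\varepsilon)\le t(\beta-\alpha)$. Take a nonempty relatively open set $O\subset A$ of diameter at most $\varepsilon$, and let $(x_i,y_i)\to(x,z)$ be as in (P2). Since $T_{x_i}x_i=x_i$, we have $F(x_i,y_i)\le\beta$, and hence $F(x,y_i)\le\beta+\omega(\varepsilon)$. Lower semi-continuity in $y$ gives $F(x,z)\le\beta+\omega(\varepsilon)$. As $\alpha>\eta$, there is $c\in C_\alpha(z)$. By convexity,
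$$F(T_cx,z)\le(1-t)(\beta+\omega(\varepsilon))+t\alpha\le\beta.$$

Thus (P2) holds in both cases, and Theorem 3.1 applies. ■

**Remark 5.2.** These hypotheses imply neither (A) nor (B). Let $C=D$ be the unit ball of $\ell_2$ with the weak topology, and let $(e_n)$ be the standard basis. Put $F(x,y)=\langle x,y\rangle$ for $y\ne e_1$, and $F(x,e_1)=\langle x,e_1\rangle-1$. This function is affine in $x$, concave in $y$ and separately lsc, and (a), (b), (c) all hold. It is not usc in $y$ at $e_1$. It is not jointly lsc at $(0,0)$, since $F(-e_n,e_n)=-1$ for $n\ge2$.

## 6. Sharpness of the assumptions

Both converses use a partition of the open quadrant $G=(0,\infty)^2$ into segments. For $m\ge1$ and $t\in(0,1]$ put
$$L_{2m-1}(t):=\{m-1+t\}\times(0,m],\qquad L_{2m}(t):=(0,m]\times\{m+t\}.$$
We call $k$ the *generation* of $L_k(t)$. Each point $(u,v)\in G$ lies on exactly one of these segments: a vertical one if $\lceil v\rceil\le\lceil u\rceil$, and a horizontal one otherwise. The segments are closed in $G$, and a bounded set meets only finitely many generations. The upper or right endpoint $q$ of any segment of generation $k$ belongs to that segment and satisfies
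$$\operatorname{dist}(q,L_{k+1}(t))\le t\qquad\forall t\in(0,1]. \tag{4}$$

A *word of generation $k$* is a sequence $\nu=(s;j_1,\dots,j_{k-1})$, where $s\in(0,1]$ and the $j_i$ are positive integers. Write $\nu j$ for the word obtained by appending $j$, and define
$$\tau(s):=s,\qquad \tau(\nu j):=2^{-j}(1+\tau(\nu)).$$
By induction, $\tau$ maps the words of each generation bijectively onto $(0,1]$. So the segments can be indexed by words, as $L_\nu:=L_k(\tau(\nu))$.

**Lemma 6.1.** *Let $\Sigma$ be a set of words such that $\nu\in\Sigma$ implies $\nu j\in\Sigma$ for all $j$. Then $W:=\bigcup_{\nu\in\Sigma}L_\nu$ is connected.*

*Proof.* A continuous function $g:W\to\{0,1\}$ has a constant value $g_\nu$ on each $L_\nu$, $\nu\in\Sigma$. Let $\nu,\mu\in\Sigma$ have the same generation. We have $\tau(\nu j)\to0$ as $j\to\infty$. By (4) and continuity of $g$ at the endpoints of $L_\nu$ and $L_\mu$, it follows that $g_\nu=g_{\nu j}=g_\mu$ for large $j$. Thus $g$ has one value on each generation, and these values agree for consecutive generations. Hence $g$ is constant. ■

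Call $D$ *wide* if it is connected and there are an open set $U\subset D$ and a continuous map $\ell:U\to G$ which has connected fibres and a continuous right inverse $\sigma$. In that case $\ell^{-1}(W)$ is connected whenever $W\subset G$ is, because it is a union of connected fibres, each meeting its connected subset $\sigma(W)$.

Connected manifolds and connected compact polyhedra of dimension $n\ge2$ are wide, since they contain an open set homeomorphic to $G\times\mathbb R^{n-2}$. So is every convex set $D$ of dimension at least two in a Hausdorff locally convex space. To see this, take a nondegenerate triangle $\Delta\subset D$ and a continuous linear map $\pi$ into $\mathbb R^2$ that is injective on $\Delta$. Put $U=D\cap\pi^{-1}(\operatorname{int}\pi(\Delta))$, and identify $\operatorname{int}\pi(\Delta)$ with $G$ by a homeomorphism.

**Lemma 6.2.** *Let $C$ be a compact convex set and let $D$ be wide. Suppose that to each word $\nu$ there corresponds a lsc quasiconvex function $f_\nu:C\to[0,1]$ such that*

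(i) *$\min f_\nu=0$ and $f_{\nu j}\ge f_\nu$ for all $j$;*

(ii) *$\max\{f_\nu,f_\mu\}\equiv1$ for distinct words $\nu,\mu$ of the same generation.*

*Define $F(x,y)=f_\nu(x)$ if $y\in U$ and $\ell(y)\in L_\nu$, and $F(x,y)=0$ if $y\notin U$. Then $F$ is separately lsc and satisfies* (H) *and* (K) *at every real level, but $\eta=0$ and $\gamma=1$.*

*Proof.* The sets $C_\beta(y)$ are closed and convex. This gives (H) and lower semi-continuity in $x$. The values of $\eta$ and $\gamma$ follow from (i) and (ii).

If $\beta<0$ or $K=\emptyset$, then $D_\beta^K=D$. Otherwise
$$D_\beta^K=\ell^{-1}\Big(\bigcup_{\nu\in\Sigma}L_\nu\Big),\qquad \Sigma:=\{\nu\mid f_\nu(x)>\beta\ \ \forall x\in K\}.$$
By (i), Lemma 6.1 applies to $\Sigma$, and (K) follows.

Now let $K=\{x\}$ and $0\le\beta<1$. By (ii), $\Sigma$ omits at most one word of each generation. The omitted segments form a locally finite family of closed subsets of $G$, so $D_\beta^{\{x\}}$ is open. For all other $\beta$ this set is $D$ or empty. Hence $F$ is lsc in $y$. ■

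**Theorem 6.3.** *Let $D$ be a connected manifold, a connected compact polyhedron, or a convex subset of a Hausdorff locally convex space. The following are equivalent:*

(i) *equality* (1) *holds for every compact $C$ and every separately lsc König-connected function on $C\times D$;*

(ii) *$\dim D\le1$.*

*Proof.* If $\dim D\le1$, then $D$ is rim-finite and Corollary 3.4 applies.

Otherwise $D$ is wide. Take $C=[0,1]^2$. Starting from $J_\emptyset=[0,1]$, choose inside each interval $J_{j_1\dots j_r}$ pairwise disjoint nondegenerate closed intervals $J_{j_1\dots j_rj}$, $j=1,2,\dots$. For $\nu=(s;j_1,\dots,j_r)$ let $f_\nu$ equal $0$ on $\{s\}\times J_{j_1\dots j_r}$ and $1$ elsewhere. Lemma 6.2 shows that (i) fails. ■

In particular, definability cannot be omitted from Theorem 4.2, and condition (a) alone is not enough in Theorem 5.1. We turn to the necessity of fragmentability.

**Theorem 6.4.** *Let $C\subset E^*$ be a weak\* compact convex set which is not fragmented, and let $D$ be wide. Then* (1) *fails for some separately lsc König-connected function on $C\times D$ which is quasiconvex and $1$-Lipschitz in $x$.*

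*Proof.* There are $\varepsilon>0$ and a nonempty compact set $A\subset C$ all of whose nonempty relatively open subsets have diameter greater than $\varepsilon$.

We begin with the standard dyadic construction from the theory of Asplund spaces (cf. [8], [10]). It produces nonempty relatively open sets $A_w\subset A$ indexed by finite binary strings $w$. Put $A_\emptyset=A$. Given $A_w$, its diameter exceeds $\varepsilon$. So there are $e\in E$ with $\|e\|\le1$ and $\rho\in\mathbb R$ for which both sets
$$A_{w0}:=\{x\in A_w\mid\langle x,e\rangle<\rho\},\qquad A_{w1}:=\{x\in A_w\mid\langle x,e\rangle>\rho+\varepsilon\}$$
are nonempty.

Let $\Gamma_w\subset C$ be the weak* closed convex hull of $A_w$. These compact sets decrease as $w$ is extended, and $\operatorname{dist}(\Gamma_w,\Gamma_{w'})\ge\varepsilon$ if neither string extends the other. Choosing a point in the intersection along each infinite binary sequence, we obtain continuum many points of $C$ at mutual distances at least $\varepsilon$. Index them as $p_s$, $s\in(0,1]$.

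Put $d=\operatorname{diam}C$ and $\theta=\varepsilon/(2\varepsilon+d)$. For a word $\nu=(s;j_1,\dots,j_r)$, let $w(\nu)$ be the string $0^{j_1}1\cdots0^{j_r}1$, where $0^j$ denotes $j$ zeros. Set
$$Z_\nu:=(1-\theta)p_s+\theta\,\Gamma_{w(\nu)}.$$
This is a nonempty compact convex subset of $C$, and $Z_{\nu j}\subset Z_\nu$.

For distinct words $\nu,\mu$ of the same generation we have
$$\operatorname{dist}(Z_\nu,Z_\mu)\ge\theta\varepsilon. \tag{5}$$
Indeed, if their first entries differ, the distance is at least $(1-\theta)\varepsilon-\theta d=\theta\varepsilon$. If their first entries agree, neither of $w(\nu),w(\mu)$ extends the other, and (5) again follows.

Define
$$f_\nu(x):=\min\Big\{1,\ \frac{2}{\theta\varepsilon}\operatorname{dist}(x,Z_\nu)\Big\}.$$
For $0\le\beta<1$ the set $\{f_\nu\le\beta\}$ equals $C\cap(Z_\nu+\tfrac12\beta\theta\varepsilon B)$, which is weak* compact and convex. So $f_\nu$ is lsc and quasiconvex. Condition (i) of Lemma 6.2 is clear, and (ii) follows from (5). The function supplied by that lemma, multiplied by $\theta\varepsilon/2$, has the required properties. ■

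**Corollary 6.5.** *Let $E$ be a real Banach space and $B$ its dual unit ball with the weak\* topology. The following are equivalent:*

(i) *$E$ is an Asplund space;*

(ii) *for every Hausdorff space $D$, equality* (1) *holds for every separately lsc König-connected function on $B\times D$ that satisfies condition* (b) *of Theorem 5.1;*

(iii) *equality* (1) *holds for every separately lsc König-connected function on $B\times[0,1]^2$ that is quasiconvex and $1$-Lipschitz in $x$.*

*Proof.* Condition (i) means that $B$ is fragmented. So (i) implies (ii) by Theorem 5.1, with (a) and (b). Clearly (ii) implies (iii). Since $[0,1]^2$ is wide, (iii) implies (i) by Theorem 6.4. ■
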